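# A Short Proof that HV-ISOOMOO with Perfect Singleobjective Optimization Converges in Θ(1/n) to Convex and Bilipschitz Biobjective Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its singleobjective subproblems are solved exactly, an HV-ISOOMOO algorithm approximates a biobjective Pareto front by repeatedly adding a vector of largest hypervolume improvement. Marescaux and Auger proved that the hypervolume still missing after $n$ iterations is $O(1/n)$ for convex fronts and $O(1/n^c)$, with $c\le 1$, for bilipschitz fronts. We derive both rates from one covering inequality. It gives $O(1/n)$ for every front that is the graph of a decreasing function over a compact interval. For convex and for bilipschitz fronts, with a nondegenerate reference point, the order is exactly $1/n$. A midpoint estimate recovers the explicit contraction factors of Marescaux and Auger. A counting argument recovers their theorem that doubling $n$ asymptotically halves the missing hypervolume. It applies to bilipschitz fronts with a continuous derivative and needs no Hölder condition.

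**Key words.** multiobjective optimization, hypervolume, greedy algorithm, speed of convergence, Pareto front

**AMS subject classifications.** 90C29, 90C30

## 1. Introduction

With two conflicting objectives, the best compromises typically form a curve, the Pareto front. A finite approximation of this curve is often judged by its hypervolume, the area that it dominates up to a reference point. A natural way to improve the approximation indefinitely is to add, one at a time, a vector that increases this area the most. One then wants to know how fast the *optimality gap* $E_n$, the hypervolume of the front minus that of the first $n$ vectors, tends to zero.

Marescaux and Auger [6] introduced this scheme as the idealized form of their HV-ISOOMOO framework. Their main result [6, Proposition 4.1, Theorem 4.2 and Corollary 4.3] is that $E_n\to0$, with

$$E_{2n+1}\le(1-C)E_n\qquad\text{and}\qquad E_n\le(1-C)^{\lfloor\log_2(n+1)\rfloor}E_0 . \tag{1.1}$$

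Here $C=1/2$ for convex fronts and $C=L_{\min}/(2L_{\max})$ for $(L_{\min},L_{\max})$-bilipschitz fronts. They also prove that $E_{2n}/E_n\to1/2$ for bilipschitz fronts with a Hölder continuous derivative [6, Theorem 4.10]. Lower bounds of order $1/n$ are due to Marescaux and Hansen [7]. Whether the greedy scheme attains this order on nonconvex fronts is left open in [6]. We know of no other proof of the results of [6]. The classical $1-1/e$ guarantee for greedy submodular maximization [8] applies to the hypervolume (see [4]), but does not by itself give convergence.

In this paper, we prove these results from the definitions, with three short arguments.

- **Convergence and its speed** follow from comparing the greedy vectors with a regular grid (Theorem 4.1). This gives $O(1/n)$ for any front that is a graph over a compact interval, and so settles the open case. The proof needs no decomposition of the optimality gap, no optimality condition and no regularity.
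- **The constants in (1.1)** follow from evaluating the hypervolume at a midpoint (Lemma 3.2 and Theorem 4.2). This replaces the analysis of maximizers, tangent triangles and enclosing affine fronts in [6, Propositions 3.7, 3.9 and 3.10].
- **The limit $1/2$**, for bilipschitz $\mathcal C^1$ fronts, follows from counting the improvements above a threshold (Lemma 4.5 and Theorem 4.6). This replaces Proposition 3.11, Lemmas 4.4–4.7, Propositions 4.8–4.9 and both appendices of [6].

A closed-form bound deduced from (1.1) in [6] has an incorrect constant. We give a counterexample and the corrected bound in Remark 4.3.

Several ingredients are borrowed. Bounding a greedy improvement through a comparison set is the argument of Nemhauser, Wolsey and Fisher [8]. Grid approximation of monotone functions is classical; see [3], which studies a different greedy rule. Recursions of the type $E_{n+1}\le E_n-cE_n^2$ are standard, and are used for greedy location and quantization in [2, 5]. From [6] we take the gap regions, the passage from $n$ to $2n+1$, and the idea that a small gap region leaves two children about a quarter of its size. The first-order condition in Lemma 4.5 appears in [1, 6]. The convex case of Lemma 3.2 is the Hermite–Hadamard midpoint inequality.

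Section 2 sets up the problem. Section 3 contains two lemmas, neither of which is needed for Theorem 4.1. Section 4 proves the convergence results.

**Notations and conventions.** For $u,v\in\mathbb R^2$, we write $u\preceq v$ ($u$ weakly dominates $v$) if $u_1\le v_1$ and $u_2\le v_2$. We write $u<v$ if both inequalities are strict. Area is denoted by $\lambda$, and $s_+=\max(s,0)$. The notation $s_k\sim t_k$ means $s_k/t_k\to1$.

## 2. Background, greedy sequences and assumptions

### 2.1. The Pareto front and the hypervolume

We minimize $F:\Omega\to\mathbb R^2$. The Pareto front consists of the vectors of $F(\Omega)$ that no other vector of $F(\Omega)$ weakly dominates. As in [6], we assume throughout that it has the form

$$\mathrm{PF}_f=\{(x,f(x)):x\in[x_{\min},x_{\max}]\}.$$

The function $f$ is then strictly decreasing. For a reference point $r$ and a set $S$, let

$$\mathcal D^r_S=\{z\in\mathbb R^2: u\preceq z<r\text{ for some }u\in S\}.$$

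The *hypervolume* of $S$ is $\mathrm{HV}_r(S)=\lambda(\mathcal D^r_S)$. The *hypervolume improvement* of a vector $u$ to $S$ is $\mathrm{HVI}_r(u,S)=\lambda(\mathcal D^r_u\setminus\mathcal D^r_S)$.

### 2.2. Greedy sequences and their gains

With perfect singleobjective optimization, the output of an HV-ISOOMOO algorithm is by definition a sequence of the following kind.

**Definition 2.1.** A *greedy sequence* relative to $r$ is a sequence $(v_n)_{n\ge1}$ such that, with $\mathcal S_0=\emptyset$ and $\mathcal S_n=\{v_1,\dots,v_n\}$,

$$v_{n+1}\in\operatorname*{arg\,max}_{v\in F(\Omega)}\mathrm{HVI}_r(v,\mathcal S_n)\qquad\text{for all }n\ge0 .$$

Its *optimality gaps* and its *gains* are

$$E_n=\mathrm{HV}_r(\mathrm{PF}_f)-\mathrm{HV}_r(\mathcal S_n),\qquad \delta_n=E_{n-1}-E_n .$$

The gains are nonincreasing, because $\delta_{n+1}\le\mathrm{HVI}_r(v_{n+1},\mathcal S_{n-1})\le\delta_n$.

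A vector $v$ has positive improvement to a finite set $S$ exactly when $v<r$ and no vector of $S$ weakly dominates $v$. These conditions then hold on a disc around $v$, so any $u\preceq v$ with $u\ne v$ has a strictly larger improvement. Hence a greedy vector with positive gain lies on the front.

### 2.3. Assumptions on the reference point and on the front

If at most one vector $u$ of the front satisfies $u<r$, then $E_n=0$ for all $n\ge1$. We discard this trivial case and assume that $r$ is *nondegenerate*: two vectors of the front, and hence the arc between them, satisfy $u<r$. For continuous $f$ and $x_{\min}<x_{\max}$, this just means $\mathrm{HV}_r(\mathrm{PF}_f)>0$.

From now on we fix such an $r$ and an arbitrary greedy sequence. No finite set exhausts the arc. By induction, all gains are therefore positive, and the $v_n$ are distinct vectors of the front with $v_n<r$. In particular,

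$$E_n=\lambda(\mathcal D^r_{\mathrm{PF}_f}\setminus\mathcal D^r_{\mathcal S_n})>0\qquad\text{and}\qquad\sum_{k\ge1}\delta_k\le E_0 . \tag{2.1}$$

Further assumptions on $f$ are stated where they are used. We call $f$ *$(L_{\min},L_{\max})$-bilipschitz* if $L_{\min}>0$ and

$$L_{\min}|x-y|\le|f(x)-f(y)|\le L_{\max}|x-y|\qquad\text{for all }x,y\in[x_{\min},x_{\max}].$$

## 3. Preliminary results

For $\rho\in\mathbb R^2$, let $M(\rho)=\sup_{u\in\mathrm{PF}_f}\mathrm{HV}_\rho(u)$. We express the gains as values of $M$, and then bound $M$ from below.

### 3.1. Gap regions and the gains that they produce

Let $p_1<\dots<p_n$ be the abscissas of $\mathcal S_n$. The staircase bounding $\mathcal D^r_{\mathcal S_n}$ determines $n+1$ *corners*

$$(p_1,r_2),\quad(p_2,f(p_1)),\quad\dots,\quad(p_n,f(p_{n-1})),\quad(r_1,f(p_n)).$$

For $n=0$, the only corner is $r$. The *gap region* with corner $\rho$ is $\mathcal D^\rho_{\mathrm{PF}_f}$.

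A point $z<r$ lies outside $\mathcal D^r_{\mathcal S_n}$ exactly when $z<\rho$ for some corner $\rho$. The gap regions are separated by the vertical lines $x=p_i$. They thus partition $\mathcal D^r_{\mathrm{PF}_f}\setminus\mathcal D^r_{\mathcal S_n}$, and their areas add up to $E_n$.

A vector $u$ in the gap region with corner $\rho$ adds exactly the rectangle $\mathcal D^\rho_u$ to the dominated region, so its improvement is $\mathrm{HV}_\rho(u)$. We say that iteration $k$ *fills* the gap region of $\mathcal S_{k-1}$ that contains $v_k$. Its corner $\rho$ is then replaced by $(v_{k,1},\rho_2)$ and $(\rho_1,v_{k,2})$, and the other corners are unchanged.

**Lemma 3.1.** *Every nonempty gap region of $\mathcal S_n$, with corner $\rho$, is filled at some iteration $k>n$, and then $\delta_k=M(\rho)$.*

*Proof.* Up to and including the iteration that fills the region, every gain is at least $M(\rho)>0$. The gains are summable, so that iteration $k$ exists. Finally, $\delta_k=\mathrm{HV}_\rho(v_k)\le M(\rho)$. ∎

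### 3.2. A midpoint bound for convex and bilipschitz Pareto fronts

To bound $M(\rho)$ from below, it is enough to exhibit one good vector.

**Lemma 3.2.** *Suppose that $f$ is convex and $C=1/2$, or that $f$ is $(L_{\min},L_{\max})$-bilipschitz and $C=L_{\min}/(2L_{\max})$. Then $M(\rho)\ge C\,\mathrm{HV}_\rho(\mathrm{PF}_f)$ for every $\rho$.*

*Proof.* We may assume $\mathrm{HV}_\rho(\mathrm{PF}_f)>0$. The function $\varphi(x)=\rho_2-f(\min(x,x_{\max}))$ is nondecreasing. The set of $x\in[x_{\min},\rho_1]$ with $\varphi(x)>0$ is an interval with endpoints $a<\rho_1$. Let $\ell$ be its length and $m$ its midpoint.

We have $\mathrm{HV}_\rho(\mathrm{PF}_f)=\int_a^{\rho_1}\varphi$. The vector of the front with abscissa $\min(m,x_{\max})$ gives $M(\rho)\ge\ell\varphi(m)/2$. It thus suffices to show that

$$\frac1\ell\int_a^{\rho_1}\varphi\le\frac{\varphi(m)}{2C}.$$

If $m\ge x_{\max}$, this holds because $\varphi\le\varphi(m)$. If $f$ is convex, then $\varphi$ is concave, and we integrate $\varphi(m-s)+\varphi(m+s)\le2\varphi(m)$. In the remaining case, $f$ is bilipschitz, $m<x_{\max}$ and $\varphi(a)\ge0$, so

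$$\frac1\ell\int_a^{\rho_1}\varphi\le\varphi(a)+L_{\max}\frac\ell2\le\frac{L_{\max}}{L_{\min}}\Big(\varphi(a)+L_{\min}\frac\ell2\Big)\le\frac{L_{\max}}{L_{\min}}\,\varphi(m).\qquad∎$$

## 4. Convergence of greedy sequences

The results below hold for every greedy sequence in the setting of Section 2. They therefore hold for every HV-ISOOMOO algorithm with perfect singleobjective optimization.

### 4.1. Convergence with explicit speed

A grid of mesh $\eta$ provides $O(1/\eta)$ vectors that miss an area of only $O(\eta)$. None of them has a larger improvement than the greedy choice. This is enough for the main theorem.

**Theorem 4.1.** *Let $W=r_1-x_{\min}$ and $H=r_2-f(x_{\max})$. With no regularity assumption on $f$,*

$$E_n\le\frac{4WH}{n+4}\qquad\text{for all }n\ge0 .$$

*In particular, $\mathrm{HV}_r(\mathcal S_n)\to\mathrm{HV}_r(\mathrm{PF}_f)$.*

*Proof.* The region $\mathcal D=\mathcal D^r_{\mathrm{PF}_f}$ lies in a rectangle of width $W$ and height $H$. Given $\eta>0$, draw the vertical lines $x=r_1-j\eta$ for the integers $1\le j\le W/\eta$. The points of $\mathcal D$ on the $j$-th line are all weakly dominated by one vector of the front, the one with abscissa $\min(r_1-j\eta,x_{\max})$. Let $T$ be the set of these vectors, so that $|T|\le W/\eta$.

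Each nonempty horizontal section of $\mathcal D$ is an interval ending at $r_1$. From the first line that it meets onwards, it lies in $\mathcal D^r_T$. So $\mathcal D^r_T$ misses a length at most $\eta$ of each section, and an area at most $\eta H$ of $\mathcal D$. Hence

$$E_n\le\lambda(\mathcal D\setminus\mathcal D^r_T)+\sum_{u\in T}\mathrm{HVI}_r(u,\mathcal S_n)\le\eta H+\frac W\eta\,\delta_{n+1}. \tag{4.1}$$

Taking $\eta=E_n/(2H)$ gives $\delta_{n+1}\ge E_n^2/(4WH)$, and therefore

$$\frac1{E_{n+1}}-\frac1{E_n}=\frac{\delta_{n+1}}{E_nE_{n+1}}\ge\frac1{4WH}.$$

Summing these inequalities and using $E_0\le WH$ gives the result. ∎

The constants in (1.1) come from the two lemmas of Section 3.

**Theorem 4.2.** *Let $f$ be convex or bilipschitz, with $C$ as in Lemma 3.2. For all $n\ge0$, we have $E_{2n+1}\le(1-C)E_n$ and*

$$\frac{E_n}{E_0}\le(1-C)^{\lfloor\log_2(n+1)\rfloor}\le\Big(\frac{n+2}2\Big)^{\log_2(1-C)} . \tag{4.2}$$

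*Proof.* The at most $n+1$ nonempty gap regions of $\mathcal S_n$ are filled at distinct iterations after $n$. By Lemmas 3.1 and 3.2, the gains of these iterations add up to at least $CE_n$. Since the gains are nonincreasing,

$$E_n-E_{2n+1}=\delta_{n+1}+\dots+\delta_{2n+1}\ge CE_n .$$

By induction, $E_{2^k-1}\le(1-C)^kE_0$. For $k=\lfloor\log_2(n+1)\rfloor$ we have $n\ge2^k-1$ and $2^k\ge(n+2)/2$, which gives (4.2). ∎

**Remark 4.3 (Sharpness and a correction).** Take $f(x)=1-x$ on $[0,1]$ and $r=(1,1)$, so that $C=1/2$ under either assumption. Every gap region is a triangle, and filling it leaves two triangles, each with a quarter of its area. Hence $E_{2^k-1}=2^{-k}E_0$, and the first bound in (4.2) is attained.

The rightmost bounds in [6, (4.4) and (4.5)] have $2n+2$ where (4.2) has $(n+2)/2$. In that form they are false: in this example $E_1/E_0=1/2$, whereas they would give at most $1/4$. The exponents are not affected.

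For convex fronts, the best possible constant is given by

$$\frac{E_n}{E_0}\le\frac9{8(n+1)} .$$

Indeed, $(E_n)$ is a convex sequence because the gains are nonincreasing. Write $n+1=2^k(1+\theta)$ with $0\le\theta<1$. Interpolating between the indices $2^k-1$ and $2^{k+1}-1$ gives $(n+1)E_n/E_0\le(1+\theta)(1-\theta/2)\le9/8$. The example attains this value at $n=2$.

The matching lower bound is known [7]. We include the short argument for the cases that we need.

**Corollary 4.4.** *If $f$ is convex or bilipschitz, then $E_n=\Theta(1/n)$.*

*Proof.* Choose $a<b<x_{\max}$ such that $(x,f(x))<r$ for all $x\in[a,b]$. There is $L>0$ with $f(s)-f(x)\ge L(x-s)$ for $a\le s\le x\le b$. In the bilipschitz case take $L=L_{\min}$, and in the convex case take $L=(f(b)-f(x_{\max}))/(x_{\max}-b)$.

The abscissas of $\mathcal S_n$ cut $[a,b]$ into at most $n+1$ intervals. Over such an interval $(s,s+\ell)$, the points with $f(x)\le y<f(s)$ lie in $\mathcal D^r_{\mathrm{PF}_f}\setminus\mathcal D^r_{\mathcal S_n}$ and cover an area at least $L\ell^2/2$. By the Cauchy–Schwarz inequality, $E_n\ge L(b-a)^2/(2n+2)$. The upper bound is Theorem 4.1. ∎

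### 4.2. Asymptotic effect of doubling the number of iterations

Call iteration $j$ a *child* of iteration $k$ if it fills one of the two gap regions created at iteration $k$. Each iteration has at most two children, and each iteration $j\ge2$ is the child of exactly one earlier iteration. On a smooth front, late iterations cut their interval almost in half, so each child gains about a quarter as much as its parent.

**Lemma 4.5.** *Let $f$ be bilipschitz and $\mathcal C^1$ on $[x_{\min},x_{\max}]$, and let $0<\epsilon<1$. There is $K\ge1$ such that every iteration $k\ge K$ has two children, and each child $j$ satisfies*

$$(4-\epsilon)\delta_j\le\delta_k\le(4+\epsilon)\delta_j .$$

*Proof.* Write $v_k=(x_k,f(x_k))$, and let $\rho=v_k+(w_k,h_k)$ be the corner of the region filled at iteration $k$. The $x_k$ are distinct, so $x_{\min}<x_k<x_{\max}$ for large $k$. Since $x_k$ locally maximizes $(\rho_1-x)(\rho_2-f(x))$, we then have

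$$h_k=|f'(x_k)|\,w_k . \tag{4.3}$$

As $w_kh_k=\delta_k\to0$ and $L_{\min}\le|f'|\le L_{\max}$, both $w_k$ and $h_k$ tend to $0$.

If $\rho_1>x_{\max}$, then $\rho_1=r_1$ and $w_k\ge r_1-x_{\max}>0$. If $\rho_2>f(x_{\min})$, then $\rho_2=r_2$ and $h_k\ge r_2-f(x_{\min})>0$. Both are impossible for large $k$, so that

$$\rho=(b_k,f(a_k))\qquad\text{with}\quad x_{\min}\le a_k<x_k<b_k\le x_{\max}.$$

Here $b_k-x_k=w_k$, and the mean value theorem gives $x_k-a_k=h_k/|f'(\xi_k)|$ for some $\xi_k\in(a_k,x_k)$. Thus $b_k-a_k\to0$. By uniform continuity, the ratio of the largest to the smallest value of $|f'|$ on $[a_k,b_k]$ tends to $1$. Now (4.3) gives

$$x_k-a_k\sim b_k-x_k\qquad\text{and}\qquad\delta_k\sim\tfrac14|f'(x_k)|(b_k-a_k)^2 . \tag{4.4}$$

The two new gap regions have corners $(x_k,f(a_k))$ and $(b_k,f(x_k))$. They are nonempty, so both are filled by Lemma 3.1. For a child $j>k$, the interval $[a_j,b_j]$ is $[a_k,x_k]$ or $[x_k,b_k]$. Applying (4.4) to $k$ and to $j$ shows that $\delta_k/\delta_j\to4$ as $k\to\infty$, for either child. ∎

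The order in which the gap regions are filled plays no role in the final step, which only counts gains.

**Theorem 4.6.** *If $f$ is bilipschitz and $\mathcal C^1$ on $[x_{\min},x_{\max}]$, then $E_{2n}/E_n\to1/2$.*

*Proof.* For $t>0$, let $N(t)$ be the number of iterations with gain greater than $t$. The gains are nonincreasing, so $(N(t)-n)_+$ of these iterations come after $n$. Since $E_n\to0$,

$$E_n=\sum_{k>n}\delta_k=\int_0^\infty(N(t)-n)_+\,dt . \tag{4.5}$$

Take $\epsilon$ and $K$ as in Lemma 4.5. Every $k\ge K$ with $\delta_k>(4+\epsilon)t$ has two children with gain greater than $t$. Conversely, every $j$ with $\delta_j>t$ is a child of some $k$ with $\delta_k>(4-\epsilon)t$, unless $j=1$ or its parent precedes $K$. There are fewer than $2K$ such exceptions. Therefore

$$2N\big((4+\epsilon)t\big)-2K\le N(t)\le2N\big((4-\epsilon)t\big)+2K .$$

Subtract $2n$, take positive parts and integrate. By (4.5), for $n\ge K$,

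$$\frac2{4+\epsilon}\,E_{n+K}\le E_{2n}\le\frac2{4-\epsilon}\,E_{n-K}. \tag{4.6}$$

Monotonicity of the gains also gives $n\delta_n/2\le E_{\lfloor n/2\rfloor}$. By Corollary 4.4, we get $\delta_n=O(1/n^2)=o(E_n)$, and so $E_{n\pm K}\sim E_n$. Dividing (4.6) by $E_n$ and letting first $n\to\infty$, then $\epsilon\to0$, proves the theorem. ∎

## 5. Conclusion

For a biobjective front that is a graph over a compact interval, the single inequality (4.1) shows that exact greedy hypervolume maximization has an optimality gap in $O(1/n)$. Convexity and the bilipschitz condition are needed only for the contraction factors and the lower bound. For bilipschitz $\mathcal C^1$ fronts, the asymptotic halving holds because each late iteration has two children, each with about a quarter of its gain.

The halving cannot be strengthened to convergence of $nE_n$. For the affine front of Remark 4.3, the quantity $(n+1)E_n/E_0$ takes each of the values $1$ and $9/8$ infinitely often. As in [6], all rates count exactly solved subproblems, not function evaluations.
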